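# Exact Rates for Linear Stochastic Approximations with Ergodic Noise: Generic Gains and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear stochastic approximation with gains $\Delta_nA$ is governed by the product of the matrices $I+\Delta_nAH_n$. The mean ODE predicts that its exponential rates are the real parts of the eigenvalues of $AH$, where $H=EH_0$. We test this prediction for stationary ergodic $\{H_n\}$, with small constant gains and with gains decreasing to zero.

If $H_0$ is integrable and $H$ is invertible, the prediction holds in measure with respect to the gain matrix $A$. For a prescribed $A$, it holds for most scalar multiples of $A$, provided that $AH$ is diagonalizable over the reals, $E|H_0|^2<\infty$, and the mean error $\delta(n)$ in the ergodic theorem satisfies $\sum\delta(n)/n<\infty$.

The last condition is sharp on the scale of powers of $\log n$. We construct a bounded ergodic sequence in dimension 18, with $\delta(n)=O(1/\log n)$, whose mean is diagonal and has a positive eigenvalue, but whose products decay exponentially for every sufficiently small constant scalar gain.

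## 1. Introduction

Kushner and Huang [1] obtained a diffusion limit for the normalized errors of the $R^r$-valued algorithm

$$X_{n+1}=X_n+\Delta_nA\,h(X_n,\xi_n),\tag{1.1}$$

where $A$ is a matrix, $\Delta_n=(n+1)^{-\alpha}$, and the noise is correlated and not additive. The special difficulty of this setting is that the Jacobians $H_n=h_x(\theta,\xi_n)$ at the root $\theta$ are random. One must therefore understand the products

$$C_n(A)=(I+\Delta_{n-1}AH_{n-1})\cdots(I+\Delta_0AH_0).\tag{1.2}$$

When $h$ is affine in $x$, two solutions of (1.1) differ by exactly $C_n(A)(X_0-\tilde X_0)$. The products then decide stability and give the rate at which the initial condition is forgotten.

In [1], the products are compared with the flow of $\dot x=AHx$, under an averaging condition that is uniform over all late time windows. Decay estimates for a stable mean have since been proved under many other conditions; see [2, 3] and the recent paper of Li and Wu [4], which needs only an integrable Jacobian in the least squares case. These are upper bounds. They do not show that the mean ODE gives the true rate, or even that an unstable mean makes the algorithm unstable.

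Exact exponents of products near the identity can be computed when the factors are independent (see, e.g., [5]). For general ergodic factors there is an obstruction. Rare events can turn an expanding direction into a contracting one, and a perturbation that is small in mean can then collapse the exponents of a fixed product [6, 7]. Noise of large intensity can also stabilize an unstable system [8]. The question for stochastic approximation is whether one fixed noise can defeat the mean ODE over a whole range of small gains.

We give three answers, all for stationary ergodic $\{H_n\}$.

1. If $H_0$ is integrable and $H$ is invertible, the mean ODE gives all the exponents for generic gain matrices, in the sense of convergence in measure. No mixing, symmetry or rate of averaging is needed (Theorem 1).
2. For a prescribed $A$ with $AH$ diagonalizable over the reals, it gives all the exponents for most scalar multiples of $A$. Second moments and an averaging rate of order $(\log n)^{-1-\varepsilon}$ suffice (Theorem 2).
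3. At the rate $1/\log n$, a bounded noise can make a saddle of the mean ODE exponentially stable for *every* small constant scalar gain. For a given $\alpha\in(0,1)$, the same can happen with piecewise constant gains of order $n^{-\alpha}$ (Theorem 3).

The use of subharmonicity to bound exponents from below goes back to Herman [9]. Here the complex variable is the gain. The exchange of directions in Theorem 3 is the idea of Mañé and Bochi [6]. The new point is to perform it for all gains in a long interval at once, with exponential accuracy.

Section 2 contains the notation and assumptions, and Section 3 the preliminary estimates. Theorems 1 and 2 are proved in Section 4. Section 5, which can be read independently of Sections 3 and 4, contains the counterexample.

## 2. Terminology and Problem Formulation

Let $|M|$ be the operator norm of $M$, and let $\sigma_1(M)\ge\dots\ge\sigma_r(M)$ be its singular values. Put $|M|_k=\sigma_1(M)\cdots\sigma_k(M)$. This is the norm of the $k$th exterior power. Hence it is submultiplicative and dominates every $k\times k$ minor, and $\log|M(z)|_k$ is plurisubharmonic when $M(z)$ is holomorphic.

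Write $\det_kM$ and $\mathrm{tr}_kM$ for the determinant and trace of the leading $k\times k$ block. Let $\mu_k(M)$ be the sum of the $k$ largest eigenvalues of $(M+M^*)/2$. Put $\psi(u)=\min(u,u^2)$. The value of the constant $K$ may change from line to line.

**Assumptions.** We always assume (B1). The other two conditions are used only where stated.

**(B1)** $\{H_n\}$ is a stationary ergodic sequence of real $r\times r$ matrices with $E|H_0|<\infty$.

Put $H=EH_0$ and
$$\delta(n)=E\Big|\frac1n\sum_{i<n}H_i-H\Big|.$$
By the ergodic theorem, $\delta(n)\to0$.

**(B2)** $E|H_0|^2<\infty$ and $\sum_n\delta(n)/n<\infty$.

**(B3)** $1\ge\Delta_0\ge\Delta_1\ge\cdots$, $\Delta_n\to0$, and $t_n=\sum_{i<n}\Delta_i\to\infty$.

**Remark on (B2).** Given second moments, it suffices that the autocovariances of the entries at lag $n$ be $O((\log n)^{-2-\varepsilon})$ for some $\varepsilon>0$.

We allow complex $A$ in (1.2). Let $\lambda_1(A)\ge\dots\ge\lambda_r(A)$ be the real parts of the eigenvalues of $AH$, and put $s_k=\lambda_1+\dots+\lambda_k$. These are the predicted rates.

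The *constant gain* case is $\Delta_n\equiv1$, with $A$ small. By the subadditive ergodic theorem, the Lyapunov exponents
$$\gamma_k(A)=\lim_n n^{-1}\log\sigma_k(C_n(A))\in[-\infty,\infty)$$
then exist w.p. 1 and are nonrandom. Moreover,

$$\Gamma_k(A):=\gamma_1(A)+\dots+\gamma_k(A)=\lim_n n^{-1}E\log|C_n(A)|_k .\tag{2.1}$$

The limit is decreasing along $n=2^j$. Thus $\Gamma_k$ is plurisubharmonic, and $\Gamma_k(A)\le k|A|E|H_0|$.

**Remark on weighted averages.** Let $\{Z_j\}$ be stationary and integrable, and let $c_j\downarrow0$ with $\sum c_j=\infty$. Summation by parts shows that $\sum_{j<n}c_jZ_j/\sum_{j<n}c_j$ has w.p. 1 the same limit as the arithmetic means. If $Z_j\ge0$, then w.p. 1, for all $b>0$,

$$\sum_{j<n}\psi(bc_jZ_j)=o\Big(\sum_{j<n}c_j\Big).\tag{2.2}$$

Indeed, $\psi(bc_jZ_j)\le bc_jZ_j\min(1,\varepsilon Z_j)$ for large $j$, and $EZ_0\min(1,\varepsilon Z_0)\to0$ as $\varepsilon\to0$.

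## 3. Upper Bounds and a Maximum Principle

The first two lemmas give the familiar half of the averaging principle. Similar block estimates appear in [1, Lemma 2] and [4].

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be complex matrices, and put $Y=\sum Y_i$, $u=\sum|Y_i|$ and $M=(I+Y_m)\cdots(I+Y_1)$. Then, with $K$ depending only on $r$,*

$$\log|M|_k\le\mu_k(Y)+K\psi(u),\qquad \log|\det\nolimits_kM|\le\mathrm{Re}\,\mathrm{tr}_kY+K\psi(u).\tag{3.1}$$

**Proof.** If $u\ge1$, both left sides are at most $ku$, and the first terms on the right are at least $-ku$. If $u\le1$, then $M^*M=I+Y+Y^*+O(u^2)$ and $|\det_kM|^2=1+2\,\mathrm{Re}\,\mathrm{tr}_kY+O(u^2)$. Now use Weyl's eigenvalue inequality and $\log x\le x-1$. Q.E.D.

Fix a block length $m$ and put $J=\lfloor n/m\rfloor$. Define
$$\rho_j=\Big|\sum_{jm\le i<(j+1)m}(H_i-H)\Big|,\qquad \nu_j=\sum_{jm\le i<(j+1)m}(|H_i|+|H|).$$
Apply Lemma 1 to each block of (1.2), and use the fact that $\mu_k$ is Lipschitz. For any nonincreasing $\Delta_i\in(0,1]$ this gives

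$$\log|C_n(A)|_k\le t_n\mu_k(AH)+K|A|R_{n,m}+K\sum_{j\le J}\psi(|A|\Delta_{jm}\nu_j),\tag{3.2}$$

where
$$R_{n,m}=\sum_{j<J}\Delta_{jm}\rho_j+\sum_{j<J}(\Delta_{jm}-\Delta_{(j+1)m})\nu_j+\Delta_{Jm}\nu_J .$$
Monotonicity of the gains also gives

$$m\sum_{j\le J}\Delta_{jm}\le t_n+m,\qquad ER_{n,m}\le t_n\delta(m)+Km.\tag{3.3}$$

**Lemma 2.** *For each complex $A$, $\limsup_{a\downarrow0}\Gamma_k(aA)/a\le s_k(A)$. Under* (B3), *w.p. 1,*
$$\limsup_n t_n^{-1}\log|C_n(A)|_k\le s_k(A)\quad\text{for all complex }A.$$

**Proof.** Given $A$ and $\varepsilon>0$, choose a basis in which $\mu_k(AH)\le s_k(A)+\varepsilon$. The change of basis alters $\log|C_n|_k$ by a bounded amount, and alters $\rho_j,\nu_j$ by bounded factors.

For constant gain, replace $A$ by $aA$ in (3.2), take expectations and divide by $na$. Let $n\to\infty$, then $a\to0$, then $m\to\infty$, and finally $\varepsilon\to0$.

Under (B3), the last sum in (3.2) is $o(t_n)$ by (2.2). The second sum in $R_{n,m}$ is bounded w.p. 1, since the full series has finite mean. Also $\Delta_{Jm}\nu_J/t_n\le\nu_J/(Jm)\to0$. Hence $\limsup R_{n,m}/t_n\le\rho_m^*$, where $\rho_m^*$ is the limit of the arithmetic means of $\rho_j/m$. Since $E\rho^*_m=\delta(m)$, we have $\inf_m\rho^*_m=0$ w.p. 1. None of the null sets depends on $A$. Q.E.D.

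The next lemma shows that such an upper bound, if attained somewhere, is attained almost everywhere.

**Lemma 3.** *Let $v_n$ be plurisubharmonic and locally uniformly bounded above on a connected open set $\Omega\subset\mathbb C^p$. Suppose that $\limsup v_n\le0$ pointwise, and that $\liminf_n\sup_Sv_n\ge0$ for some compact $S\subset\Omega$. Then $v_n\to0$ in $L^1_{loc}(\Omega\cap R^p)$, with respect to $p$-dimensional Lebesgue measure.*

**Proof.** We use the compactness theorem [10, Theorem 4.1.9]. It states that subharmonic functions which are locally uniformly bounded above on a domain either tend to $-\infty$ locally uniformly, or have a subsequence converging in $L^1_{loc}$ to a subharmonic $v$. Along that subsequence, $v=\limsup v_n$ a.e., and $\limsup\sup_{S'}v_n\le\sup_{S'}v$ for each compact $S'$.

Our hypotheses exclude the first alternative along every subsequence. Every limit satisfies $v\le0$ and $\max_Sv=0$, so $v\equiv0$ by the maximum principle. Thus $v_n\to0$ in $L^1_{loc}(\Omega)$. On any closed polydisc in $\Omega$ there are also constants $\varepsilon_n\to0$ with $\varepsilon_n-v_n\ge0$.

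To pass to real points, note that a nonnegative superharmonic function $w$ on $\{|z|<3\}$ satisfies

$$\int_{-1}^1w(x)\,dx\le K\iint_{|z|<3}w.\tag{3.4}$$

By the Riesz decomposition, it suffices to check this for positive harmonic functions and for Green functions with pole $\zeta$. Harnack's inequality covers the former, and the latter when $|\zeta|\ge2$. When $|\zeta|\le2$, the left side is bounded above and the right side is bounded away from zero.

Apply (3.4), rescaled, to $\varepsilon_n-v_n$ in each variable in turn, on a polydisc with real center. Q.E.D.

## 4. The Exact Rates

**Theorem 1.** *Assume* (B1), *and let $H$ be invertible. The following hold for $k=1,\dots,r$, with convergence in Lebesgue measure on each bounded set of real matrices $A$.*

(a) *$\gamma_k(aA)/a\to\lambda_k(A)$ as $a\downarrow0$.*

(b) *Under* (B3), *w.p. 1, $t_n^{-1}\log\sigma_k(C_n(A))\to\lambda_k(A)$.*

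*Moreover, under* (B3), *for almost every real $A$,*

$$\limsup_n t_n^{-1}\log|C_n(A)|=\lambda_1(A)\quad\text{w.p. 1.}\tag{4.1}$$

**Proof. Part 1.** Let $\Omega_k$ be the open set of complex $A$ with $\lambda_k(A)>\lambda_{k+1}(A)$, and let $\Omega_r$ be the whole space. On $\Omega_k$, the sum of the $k$ leading eigenvalues of $AH$ is holomorphic, so $s_k$ is pluriharmonic.

The set $\Omega_k$ is connected. To see this, write $AH=UTU^*$ with $U$ unitary and $T$ triangular, the diagonal being ordered by real part. Deform $U$ to $I$ and the off-diagonal entries to zero. Then move the diagonal linearly to that of the projection $\Pi$ onto the first $k$ coordinates. The gap persists throughout. Multiplying by $H^{-1}$ gives a path in $\Omega_k$ from $A$ to $A_0=\Pi H^{-1}$.

**Part 2.** For (b), fix a sample path outside the null sets that arise in Lemma 2 and in the weighted averages below. Put $v_n=t_n^{-1}\log|C_n|_k-s_k$ on $\Omega_k$. These functions are plurisubharmonic and locally uniformly bounded above, and $\limsup v_n\le0$. Let
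$$S=\{zA_0:|z-1|=1/2\}\subset\Omega_k.$$

Every factor of $C_n(zA_0)$ leaves the range of $\Pi$ invariant. Therefore
$$|C_n(zA_0)|_k\ge\prod_{i<n}\prod_{l\le k}|1+z\Delta_i\kappa_{il}|,$$
where the $\kappa_{il}$ are the eigenvalues of the leading $k\times k$ block of $H^{-1}H_i$.

By Jensen's formula, the mean of $\log|1+z\kappa|$ over $|z-1|=1/2$ is
$$\log\max(|1+\kappa|,|\kappa|/2)\ge\mathrm{Re}\,\kappa-K\psi(|\kappa|).$$
The inequality follows by Taylor expansion for small $\kappa$, and otherwise from the fact that the maximum is at least $1/3$. Since $s_k(zA_0)=k\,\mathrm{Re}\,z$, the mean of $v_n$ over $S$ is at least

$$t_n^{-1}\sum_{i<n}\Delta_i\,\mathrm{tr}_k(H^{-1}H_i)-k-Kt_n^{-1}\sum_{i<n}\psi(\Delta_i|H_i|).\tag{4.2}$$

This tends to zero. By Lemma 3, $v_n\to0$ locally in $L^1$ on the real points of $\Omega_k$.

For (a), use $v_a(A)=\Gamma_k(aA)/a-s_k(A)$. The same calculation, with (2.1) and monotone convergence, shows that its mean over $S$ is at least $-Ka^{-1}E\psi(a|H_0|)$. This also tends to zero, so Lemma 3 applies along any sequence $a\downarrow0$.

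**Part 3.** From any subsequence, extract a further one along which $v_n\to0$ a.e. on the real points of $\Omega_k$, for every $k$. For almost every real $A$, the concave sequence
$$k\mapsto t_n^{-1}\log|C_n(A)|_k$$
then converges to $s_k(A)$ at $k=0$, at $k=r$, and wherever $\lambda_k(A)>\lambda_{k+1}(A)$. Between consecutive such indices, $s_k(A)$ is affine in $k$. Concavity gives the lower bound there, and Lemma 2 gives the upper bound.

Taking differences in $k$ proves (b), and (a) follows in the same way. Finally, (4.1) follows from a.e. convergence along a subsequence, Lemma 2 and Fubini's theorem. Q.E.D.

Theorem 1 says nothing about a prescribed ray $\{aA:a>0\}$, such as the usual scalar gains. Its proof used a singular gain matrix, which is no longer available. We use instead the derivative at zero gain.

**Theorem 2.** *Assume* (B1) *and* (B2). *Let $A$ be a real matrix such that $AH$ is diagonalizable with real eigenvalues, and let $1\le k\le r$.*

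(a) *For each $\varepsilon>0$,*
$$\lim_{R\downarrow0}R^{-1}\,\mathrm{Leb}\{a\in(0,R):|\gamma_k(aA)/a-\lambda_k(A)|>\varepsilon\}=0 .$$

(b) *Under* (B3), *for $0<a_1<a_2<\infty$,*
$$\int_{a_1}^{a_2}E\,\big|t_n^{-1}\log\sigma_k(C_n(aA))-a\lambda_k(A)\big|\,da\to0 .$$
*For almost every $a>0$,* (4.1) *holds with $aA$ in place of $A$.*

**Proof. Part 1.** Absorb $A$ into $H_n$ and change the basis, so that $H$ is real and diagonal with nonincreasing entries. Write $C_n(z)$ for $C_n(zI)$. Put $s=\mathrm{tr}_kH$, so that $s_k(zI)=s\,\mathrm{Re}\,z$ for $\mathrm{Re}\,z\ge0$. In this part, $\{\Delta_i\}$ is any nonincreasing sequence in $(0,1]$.

Carleman's formula [11, Section 1.2], with the nonnegative contribution of the zeros dropped, states that a real polynomial $f$ with $f(0)=1$ satisfies

$$\frac1R\int_{-\pi/2}^{\pi/2}\log|f(Re^{i\phi})|\cos\phi\,d\phi+\int_0^R\Big(\frac1{y^2}-\frac1{R^2}\Big)\log|f(iy)|\,dy\ge\frac\pi2f'(0).\tag{4.3}$$

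Apply it to $f_n=\det_kC_n$, for which $Ef_n'(0)=t_ns$. By (3.1),

$$\log|f_n(iy)|\le Ky^2\Big(\sum_{i<n}\Delta_i|H_i|\Big)^2 .\tag{4.4}$$

Both integrands in (4.3) thus have integrable upper bounds, and we may take expectations. Define
$$v_n(z)=t_n^{-1}E\log|C_n(z)|_k-s\,\mathrm{Re}\,z,\qquad g_n(y)=t_n^{-1}\big(E\log|f_n(iy)|\big)^+.$$
Since $|f_n|\le|C_n|_k$,

$$\frac1R\int_{-\pi/2}^{\pi/2}v_n(Re^{i\phi})\cos\phi\,d\phi\ge-\int_0^Rg_n(y)\,y^{-2}\,dy .\tag{4.5}$$

We bound $g_n(y)$ for $0<y\le1$. If $y\le t_n^{-2}$, then (4.4) gives $g_n(y)\le Ky^2t_n\le Ky^{3/2}$. Otherwise use (3.2) and (3.3) with $m=\lceil y^{-1/4}\rceil$. Since $\mu_k(iyH)=0$ and $E\nu_0^2\le Km^2$,
$$g_n(y)\le Ky\,[\delta(m)+m/t_n+ym(1+m/t_n)].$$
In both cases,

$$g_n(y)\,y^{-2}\le Ky^{-1}\big[\delta(\lceil y^{-1/4}\rceil)+y^{1/4}\big].\tag{4.6}$$

By (B2), the right side is integrable on $(0,1)$.

**Part 2.** For (a), take $\Delta_i\equiv1$ and let $n=2^j\to\infty$ in (4.5). With $V_R(z)=\Gamma_k(RzI)/R-s\,\mathrm{Re}\,z$, monotone convergence and (4.6) give

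$$\liminf_{R\downarrow0}\int_{-\pi/2}^{\pi/2}V_R(e^{i\phi})\cos\phi\,d\phi\ge0.\tag{4.7}$$

The $V_R$ are uniformly bounded above on bounded sets, and $\limsup V_R\le0$ in the right half-plane by Lemma 2. The positive part of the integrand in (4.7) therefore has integral tending to zero, and hence so does the negative part.

Lemma 3 now applies in the right half-plane, with $S=\{e^{i\phi}:|\phi|\le\pi/4\}$. So $V_R\to0$ in $L^1_{loc}(0,\infty)$. Taking differences in $k$ gives (a).

**Part 3.** For (b), put $Z_n(z)=t_n^{-1}\log|C_n(z)|_k-s\,\mathrm{Re}\,z$. The positive parts $Z_n(z)^+$ are bounded in $L^2$, uniformly for bounded $z$. By Lemma 2, $EZ_n(z)^+\to0$ when $\mathrm{Re}\,z\ge0$. In particular $g_n(y)\to0$.

By (4.6) and dominated convergence, the right side of (4.5) tends to zero for $R=1$. As in Part 2, $v_n=EZ_n\to0$ in $L^1_{loc}(0,\infty)$. The identity $E|Z_n|=2EZ_n^+-v_n$ gives the first assertion of (b). The second follows from a.e. convergence along a subsequence and Lemma 2. Q.E.D.

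**Remarks.** Suppose that $h$ is affine, $\lambda_1(A)>0$ and (4.1) holds. Then $C_n(A)$ is unbounded. So w.p. 1 the initial values giving a bounded solution of (1.1) lie in a proper affine subspace, whatever the additive noise.

Exceptional gains cannot be excluded altogether. For independent scalars with $P(H_0=-2^j)=7\cdot8^{-j}$, $j\ge1$, both (B1) and (B2) hold, but $\gamma_1(2^{-j})=-\infty$.

## 5. An Unstable Mean with Stable Products

In this section a *letter* is a complex $3\times3$ matrix of norm at most 1, and a *word* is a finite sequence $w=(Y_1,\dots,Y_T)$ of letters. Its *sum* is $\sum Y_i$, and its matrix is
$$M_w(z)=(I+zY_T)\cdots(I+zY_1).$$
Thus $|M_w(z)|\le e^{T|z|}$. For $i\ne j$, the *elementary matrix* $E_{ij}(q)$ is the identity with $q$ added in position $(i,j)$. Put $D=\mathrm{diag}(1,0,-1)$. The constants in Lemmas 4 to 6 are absolute.

We will insert a small proportion of new letters into a long word so as to halve its growth rate. This requires a matrix entry that equals 1 at zero gain and is exponentially small at larger gains. The first lemma provides it. The left side of (5.1) is modelled on the Weierstrass product for the reciprocal of the gamma function.

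For an integer $L\ge3$, put $m_k=\lfloor L/k\rfloor$ and $Q=\sum_{k\le L}m_k$. Then $L\le Q\le L^2$ and $Q\ge L(\log L-1)$.

**Lemma 4.** *There are polynomials $f,g$ and numbers $b_j\ge0$ with $\sum b_j\le2L^2$ such that, with $W=1-x$,*

$$W^Q\prod_{k\le L}(1+m_kx)=1+x^2f(x)+x^2g(x)\sum_{j=0}^{Q-1}b_jW^j .\tag{5.1}$$

*If $u\ge0$ and $|x|\le e^u-1$, then $|g(x)|\le e^{16Lu}$ and $|f(x)|\le KL^2e^{16Lu}$.*

**Proof.** Denote the left side of (5.1) by $\mathcal E(x)$, and put
$$g(x)=\prod_{k\le L}(1+m_kx)(1-(m_k+1)x)=\prod_{k\le L}\big(1-x-m_k(m_k+1)x^2\big).$$
Since $\prod_k(1+y^2/k^2)\le e^{\pi y}$ for $y\ge0$,

$$|g(x)|\le(1+|x|)^L\prod_k(1+2m_k^2|x|^2)\le e^{6L|x|}.\tag{5.2}$$

Let $\zeta_k$ be independent geometric variables on $\{1,2,\dots\}$ with means $m_k+1$. For $|W|\ge1$,
$$EW^{-\zeta_k}=(1-(m_k+1)x)^{-1}.$$
Thus $\mathcal E=g\,EW^Z$ there, where $Z=Q-\sum\zeta_k$. Since $EZ=-L<0$,
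$$E(Z^+)^2\le\mathrm{Var}\,Z=\sum m_k(m_k+1)\le4L^2 .$$

For an integer $l\ge1$ we have $W^l=1-lx+x^2\sum_{j\ge0}(l-1-j)^+W^j$. Put $b_j=E(Z-1-j)^+$. Then $b_j=0$ for $j\ge Q$, and $\sum b_j\le E(Z^+)^2/2\le2L^2$. Define the polynomial
$$F=\mathcal E-x^2g\sum b_jW^j.$$

For $|W|\ge1$,
$$F=g\,\big(E[W^Z;Z\le0]+E[1-Zx;Z>0]\big),\qquad\text{so}\quad|F|\le|g|\,(1+2L|x|).$$
In particular $\deg F\le2L+1$.

For $|W|\le1$, use the identity
$$|1+mx|^2=1+m(1-|W|^2)+m(m+1)|x|^2$$
and the inequality $y^m(1+m(1-y))\le1$ on $[0,1]$. They give $|W^m(1+mx)|^2\le1+2m^2|x|^2$. By (5.2), $|F|\le e^{6L|x|}(1+2L^2|x|^2)$ there.

Hence $F$ and $g$ are both bounded by $e^{8L|x|}$ in the whole plane, and both have degree at most $3L$. If $u\le1$, then $|x|\le2u$. If $u\ge1$, the maximum principle bounds both polynomials by $e^{8L}\max(1,|x|)^{3L}$. In either case $|F|,|g|\le e^{16Lu}$.

Finally, $W^m(1+mx)=1+O(x^2)$, so $F=1+x^2f$ for a polynomial $f$. For $|x|\ge1/L$ we have $|f|\le L^2(|F|+1)$. For $|x|\le1/L$, the maximum principle gives $|f|\le2e^8L^2$. Q.E.D.

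Next we show that elementary matrices can be realized accurately by short words.

**Lemma 5.** *Let $n\ge1$ be an integer and let $\ell\ge n$. Suppose that $q$ is analytic near the disc $|z|\le n/\ell$, with $q(0)=0$ and $|q(z)|\le e^{\ell|z|}$ on that disc. Then for $i\ne j$ there is a word $w$ of length at most $K\ell$ such that*
$$|M_w(z)-E_{ij}(q(z))|\le2e^{-n}\quad\text{for }|z|\le e^{-2}n/\ell .$$

**Proof.** Cauchy's estimate on $|z|=m/\ell$ shows that the Taylor coefficients satisfy $|q_m|\le(e\ell)^m/m!$ for $1\le m\le n$. The estimate on $|z|=n/\ell$ shows that the Taylor polynomial $\tilde q$ of degree $n$ is within $e^{-n}$ of $q$ on the smaller disc.

Put $N=\lceil12\ell\rceil$ and $\omega=\exp(\pi\sqrt{-1}/N)$. Define
$$P(z)=\prod_{k=0}^{N-1}(1+\omega^kz)=\sum_md_mz^m,\qquad P_k(z)=P(\omega^kz).$$
By the Gaussian binomial theorem, for $m\le N/2$,
$$|d_m|=\prod_{k=1}^m\frac{\sin(\pi(N-k+1)/2N)}{\sin(\pi k/2N)}\ge\frac{(N/\pi)^m}{m!}.$$
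Put $\beta_k=(2N)^{-1}\sum_{m=0}^{n-1}\omega^{-km}q_{m+1}/d_m$. Fourier inversion and the preceding bounds give
$$\tilde q(z)=z\sum_{k=0}^{2N-1}\beta_kP_k(z),\qquad|\beta_k|\le\frac{e\ell}{2N}\sum_{m\ge0}\Big(\frac{\pi e\ell}N\Big)^m\le1 .$$

Let $J(\varphi)$ be the diagonal matrix with $\varphi$ in position $i$ and 1 elsewhere. Conjugation by $J(\varphi)$ sends $E_{ij}(b)$ to $E_{ij}(\varphi b)$. Since $P_{2N}=P_0=P$,

$$E_{ij}(\tilde q)=J(P)\prod_{k=0}^{2N-1}\big[E_{ij}(\beta_kz)\,J(P_{k+1}/P_k)\big]\,J(P)^{-1},\tag{5.3}$$

with the product ordered from left to right.

Now $P_{k+1}/P_k=(1-\omega^kz)/(1+\omega^kz)$, so $(1+\omega^kz)J(P_{k+1}/P_k)$ is the matrix of a single letter. So is $E_{ij}(\beta_kz)$. Also
$$P(z)P(-z)=\prod_{k=0}^{2N-1}(1+\omega^kz)=1-z^{2N}.$$
Hence $J(P)$ and $(1-z^{2N})J(P)^{-1}$ are the matrices of words of lengths $N$ and $2N$.

By (5.3), $(1-z^{2N})^2E_{ij}(\tilde q)$ is the matrix of a word of length $7N$. On the smaller disc, $|z|^{2N}\le e^{-48n}$ and $|\tilde q|\le e^n+1$. The scalar factor therefore contributes an error of at most $e^{-n}$. Q.E.D.

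The following lemma is one step of the construction.

**Lemma 6.** *There are constants $K_0,L_0$ with the following property. Let $w$ have length $T$ and sum $pTD$, where $1/2\le p\le1$. Let $L\ge L_0$, let $n\ge Q$ be an integer, and put $\tau=nQT$. Then there is a word $w'$ consisting of $2nQ^2$ copies of $w$ and at most $K_0L\tau$ added letters, the added letters having sum zero, such that*

$$\log|M_{w'}(z)|\le(Q+K_0L)\tau z\quad\text{for}\quad\frac1\tau\le z\le\frac1{K_0Q^2T}.\tag{5.4}$$

The copies of $w$ have total length $2Q\tau$, so (5.4) is about half the trivial bound.

**Proof. Part 1.** Put $M=M_w$. The analytic matrix function $(M(z)-I)/(pTz)$ equals $D+O(T|z|)$, and $D$ has simple eigenvalues. Hence, for a small absolute $c\in(0,1)$, there is an analytic $V=I+O(T|z|)$ near $|z|\le c/T$ such that
$$V^{-1}M^{nQ}V=G=\mathrm{diag}(G_1,G_2,G_3),\qquad\log G_i=\tau z\,\big(pD_{ii}+O(T|z|)\big).$$

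Factor $V$ into a lower unipotent, an upper unipotent and a diagonal matrix, and discard the diagonal factor. For small $c$, $V$ is then a product of six elementary matrices whose off-diagonal entries are analytic, vanish at 0, and have modulus at most 1.

Put $W=G_2/G_1$ and $x=1-W$. For small $c$ we have $|x|\le e^{2\tau|z|}-1$. With the notation of Lemma 4, define
$$B=E_{13}\Big(\frac{xf(x)}L\Big)\,E_{31}(Lx)\,E_{21}\Big(\frac{Lx^2g(x)}{\tau z}\Big),\qquad B_j=E_{12}\Big(\frac{b_j\tau z}L\Big).$$
The three entries defining $B$ are analytic and vanish at 0. By Lemma 4, each has modulus at most $KL\tau|z|e^{36L\tau|z|}\le e^{KL\tau|z|}$.

Consider the ideal product

$$\mathcal M=V\,(GB_{Q-1})\cdots(GB_0)\,B\,G^Q\,V^{-1}.\tag{5.5}$$

Since $G^{-j}E_{12}(b)G^j=E_{12}(bW^j)$, we have
$$\mathcal M=VG^Q\,U\,G^QV^{-1},\qquad U=E_{12}\Big(\frac{\tau z}L\sum_jb_jW^j\Big)B.$$
Multiplying out and using (5.1) gives the essential cancellation:

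$$U_{11}=1+x^2f+x^2g\sum_jb_jW^j=W^Q\prod_k(1+m_kx).\tag{5.6}$$

**Part 2.** Let $z$ be real and in the range (5.4). Then $|G_1|\ge|G_2|\ge|G_3|$, so $|W|\le1$ and
$$\prod_k|1+m_kx|\le\prod_{k\le L}(1+2L/k)=\binom{3L}L\le8^L .$$
Also $|U|\le e^{KL\tau z}$, since $\tau z\ge1$. Every entry of $G^QUG^Q$ is therefore at most $|G_1G_2|^Qe^{KL\tau z}$ in modulus; for the $(1,1)$ entry this uses (5.6). As $Tz\le Q^{-2}$, we have $Q\log|G_1G_2|\le(Q+K)\tau z$. Thus

$$|\mathcal M(z)|\le e^{(Q+KL)\tau z}.\tag{5.7}$$

**Part 3.** Substitute $G=V^{-1}M^{nQ}V$ in (5.5), and cancel the rightmost pair $VV^{-1}$. This expresses $\mathcal M$ as a product of $2nQ^2$ factors $M$ and at most $KQ$ elementary matrices. Put $\ell_0=nT/c$. The elementary matrices satisfy the hypotheses of Lemma 5 with the following values of $\ell$:

- $\ell_0$ for the factors of $V^{\pm1}$;
- $\ell_0+b_j\tau/L$ for $B_j$;
- $\ell_0+KL\tau$ for the three factors of $B$.

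These values add up to at most $KL\tau$, because $Q\ell_0=\tau/c$ and $\sum b_j\le2L^2$.

Replace each elementary matrix by the word from Lemma 5. In the range (5.4) we have $z\le n/(K_0Q\tau)$, so the error bound of that lemma applies if $K_0$ is large. The resulting word has length at most $KQ\tau$. By telescoping, its matrix differs from $\mathcal M$ by at most
$$KQe^{-n}(1+2e^{-n})^{KQ}e^{KQ\tau z}\le KQe^{-n/2}\le1,$$
provided that $K_0$ and $L_0$ are large.

Finally, suppose that $N'$ letters have been added, with sum $\Sigma$. Append $N'$ letters equal to $-\Sigma/N'$. This costs a further factor of at most $e^{KL\tau z}$, and (5.4) follows from (5.7). Q.E.D.

**Theorem 3.** *Let $0<\alpha<1$. There is a stationary ergodic sequence of real $18\times18$ matrices, with $|H_n|\le2$ and $\delta(n)=O(1/\log n)$, whose mean $H$ is diagonal and invertible and has an eigenvalue greater than $1/14$, and for which the following hold.*

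(a) *There is an $a_0>0$ such that $\gamma_1(aI)\le-a/14$ for every $a\in(0,a_0]$.*

(b) *Let $\Delta_n=2^{-\alpha\lfloor\log_2(n+1)\rfloor}$. Then w.p. 1, for every $a>0$,*
$$\limsup_n t_n^{-1}\log|C_n(aI)|\le-a/14 .$$

**Proof.** Iterating Lemma 6 leaves gaps between the successive ranges of gains. We therefore build two sequences whose ranges interlace, and take their tensor product. Constants may now depend on $\alpha$.

**Part 1.** Choose $\vartheta>1$ close to 1, and then $\eta>0$ small, so that
$$\kappa:=(1-3\eta)/\vartheta>\max(\alpha,\ \vartheta^{-2}+5\eta).$$
Put $N_i=\exp(\vartheta^i)$ and $L_i=\lfloor N_i^\eta\rfloor$. Let $Q_i\le N_i^{2\eta}$ be the corresponding value of $Q$, and put $\varepsilon_i=K_0L_i/Q_i=O(\vartheta^{-i})$. Take $i_0$ large, and in particular such that $\sum_{i\ge i_0}\varepsilon_i\le0.01$.

For $i=i_0,i_0+1$, let $w_i$ consist of $\lceil N_i\rceil$ letters $D$. For larger $i$, obtain $w_i$ from $w_{i-2}$ by Lemma 6, with
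$$L=L_i,\qquad n=n_i=\lceil N_i/(2Q_i^2T_{i-2})\rceil,$$
where $T_i$ is the length of $w_i$.

We check by induction that this is legitimate and that $N_i\le T_i\le3N_i$. The induction hypothesis gives

$$Q_i^2T_{i-2}\le3N_i^{4\eta+\vartheta^{-2}}\le3N_i^{\kappa-\eta}.\tag{5.8}$$

Hence $n_i\ge N_i^{4\eta}/6\ge Q_i$ and $N_i\le2Q_i\tau_i\le2N_i$, where $\tau_i=n_iQ_iT_{i-2}$. The proportion of letters added at step $i$ is at most $\varepsilon_i$. So $T_i\le3N_i$, and $w_i$ has sum $p_iT_iD$ with $0.99\le p_i\le1$.

We have $1/\tau_i\le2Q_i/N_i\le N_{i+1}^{-\kappa}$. By (5.8), the upper end of the range (5.4) is at least $N_i^{-\kappa}$. Thus, for $i\ge i_0+2$,

$$\log|M_{w_i}(z)|\le0.51\,T_iz\quad\text{and}\quad T_i\le3z^{-1/\kappa}\qquad\text{if }N_{i+1}^{-\kappa}\le z\le N_i^{-\kappa}.\tag{5.9}$$

These intervals cover some interval $(0,a_0]$ with $a_0<1/2$.

**Part 2.** Fix a parity of $i$. Each word of that parity is made of copies of its predecessor and of added letters, whose proportions are summable. The rank one cutting and stacking construction [12], with the added letters as spacers, gives an ergodic transformation of a probability space. It has an increasing sequence of towers of heights $T_i$ that exhaust the space. Label the levels of the $i$th tower by $w_i$.

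The labels along an orbit form a stationary ergodic sequence $\{Y_m\}$. For each $i$ of this parity, almost every path consists of copies of $w_i$ and of letters added at later steps. A given letter is of the latter kind with probability at most $\sum_{j>i}\varepsilon_j$. It follows that $EY_0=pD$, where $p=\lim p_i\in[0.99,1]$, and that
$$E\Big|\frac1n\sum_{m<n}Y_m-pD\Big|\le K\Big(\frac{T_i}n+\sum_{j>i}\varepsilon_j\Big).$$
Choose the largest $i$ of this parity with $T_i\le\sqrt n$. The right side is then $O(1/\log n)$.

Let $\chi_m$ indicate that $Y_m$ was added at some step, so that $E\chi_m\le0.01$. If $z$ satisfies (5.9) for an $i$ of this parity, then for any interval $\mathcal J$ of times,

$$\log\Big|\prod_{m\in\mathcal J}(I+zY_m)\Big|\le z\Big(0.51\,|\mathcal J|+\sum_{m\in\mathcal J}\chi_m+2T_i\Big).\tag{5.10}$$

The last term allows for two incomplete copies of $w_i$. For every $z>0$, the left side is at most $z|\mathcal J|$.

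**Part 3.** Let $(Y,\chi)$ and $(\tilde Y,\tilde\chi)$ be the processes for the two parities. Couple them by an ergodic component of the product measure. Almost every component has the correct marginals, because both marginals are ergodic.

Form $\{H_n\}$ by listing successively the triples
$$Y_m\otimes I,\qquad I\otimes\tilde Y_m,\qquad-\tfrac74I,$$
starting at a uniformly chosen place in the first triple. This is a tower of height three over an ergodic system, so $\{H_n\}$ is stationary and ergodic. Identify $\mathbb C^9$ with $R^{18}$. Then $\delta(n)=O(1/\log n)$ and
$$H=\tfrac13\big(pD\otimes I+\tilde p\,I\otimes D-\tfrac74I\big).$$
The largest diagonal value is at least $(1.98-1.75)/3>1/14$. All the other values are negative.

At constant gain $z$, one triple contributes the matrix
$$(1-\tfrac74z)\,(I+zY_m)\otimes(I+z\tilde Y_m).$$
For $0<z\le a_0$, (5.10) applies to at least one of the two tensor factors, and the trivial bound applies to the other. Let $\chi^*_n$ be the value of $\chi_m+\tilde\chi_m$ for the triple containing $n$. Since $0.51+1-1.75=-0.24$, every interval $\mathcal J$ satisfies

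$$\log\Big|\prod_{n\in\mathcal J}(I+zH_n)\Big|\le\frac z3\sum_{n\in\mathcal J}(\chi_n^*-0.24)+Kz^{1-1/\kappa}.\tag{5.11}$$

Here $E\chi_n^*\le0.02$, and $0.22/3>1/14$. The ergodic theorem now gives (a).

For (b), the gain has the constant value $z_l=a2^{-\alpha l}$ on an interval of length $2^l$. Apply (5.11) to each such interval with $z_l\le a_0$, including the final incomplete one. Since $\alpha<\kappa$, we have $z_l^{1-1/\kappa}=o(z_l2^l)$, so the boundary terms add up to $o(t_n)$. The finitely many earlier intervals contribute a bounded amount. The remark on weighted averages in Section 2, applied to $\{\chi_n^*\}$, completes the proof. Q.E.D.

**Remarks.** With $h(x,\xi_n)=H_nx$ and the gains of Theorem 3, the algorithm converges w.p. 1, from every initial condition, to a saddle of its mean ODE. The example satisfies every hypothesis of Theorem 2 except the convergence of $\sum\delta(n)/n$. Thus, given the other hypotheses, a bound $\delta(n)=O((\log n)^{-\beta})$ guarantees the conclusions of Theorem 2 in all dimensions if and only if $\beta>1$. Theorem 1 does apply to the example: for small $a$, most gain matrices $aA$ with $A$ near $I$ are unstable.

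We have not treated a prescribed $A$ for which $AH$ has nonreal eigenvalues or Jordan blocks. Nor have we shown that the piecewise constant gains of Theorem 3(b) can be replaced by the exact powers $(n+1)^{-\alpha}$.

## References

1. H.J. Kushner and H. Huang, "Rates of convergence for stochastic approximation type algorithms", Report AFOSR-TR-79-0084, Brown University (1978); SIAM J. Control Optim. 17 (1979), pp. 607–617.

2. L. Guo, L. Ljung and G.-J. Wang, "Necessary and sufficient conditions for stability of LMS", IEEE Trans. Automatic Control 42 (1997), pp. 761–770.

3. V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn, "The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning", arXiv:2110.14427.

4. X. Li and W.B. Wu, "Gaussian limits for SGD without stationary moments", arXiv:2610.05599 (2026).

5. M. Drabkin and H. Schulz-Baldes, "Gaussian fluctuations of products of random matrices distributed close to the identity", arXiv:1502.07845 (2015).

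6. J. Bochi, "Genericity of zero Lyapunov exponents", Ergodic Theory Dynam. Systems 22 (2002), pp. 1667–1696.

7. A. Arbieto and J. Bochi, "$L^p$-generic cocycles have one-point Lyapunov spectrum", Stochastics and Dynamics 3 (2003), pp. 73–81.

8. L. Arnold, H. Crauel and V. Wihstutz, "Stabilization of linear systems by noise", SIAM J. Control Optim. 21 (1983), pp. 451–461.

9. M.R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2", Comment. Math. Helv. 58 (1983), pp. 453–502.

10. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer (1983), Berlin.

11. R.P. Boas, *Entire Functions*, Academic Press (1954), New York.

12. S. Ferenczi, "Systems of finite rank", Colloq. Math. 73 (1997), pp. 35–65.
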